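\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=32mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Boundary control of Maxwell's equations in rough domains]
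{A sharp curvature threshold for admissible boundary control of Maxwell's equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear-quadratic theory of Bucci and Eller for the Maxwell system rests on the fact that, in a $C^{1,1}$ domain, surface currents in $L^2(0,T;H^{1/2})$ generate fields of finite energy. We determine how far the hypothesis on the boundary can be lowered in the scale $W^{2,p}$. For Lipschitz, possibly anisotropic, permittivity and permeability, the property holds whenever the boundary is $C^1$ and has square integrable curvature. It fails, in vacuum, for a $C^1$ boundary that is smooth off one point and has curvature in $L^p$ for every $p<2$; the optimal cost is then no longer coercive. In the H\"older scale, with currents taken in the tangential trace space of $H^1$, the property holds for $C^{1,1/2}$ boundaries and can fail for $C^{1,\theta}$ boundaries with $\theta<1/3$.
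\end{abstract}

\maketitle

\section{Introduction and main result}

Let $\Omega\subset\R^3$ be a bounded domain with $C^1$ boundary $\Gamma$ and exterior unit normal $\nu$. An electromagnetic field $y=(e,h)$ driven by a surface current $g$ solves
\begin{equation}\label{e:maxwell}
\begin{gathered}
\ve e_t-\curl h+\sigma e=0,\qquad \mu h_t+\curl e=0\qquad\text{in }(0,T)\times\Omega,\\
\nu\times h=g\quad\text{on }(0,T)\times\Gamma,\qquad y(0)=y_0 .
\end{gathered}
\end{equation}
We keep the hypotheses of \cite{BE} on the coefficients. They are real symmetric matrices independent of time, $\ve,\mu\in W^{1,\infty}(\Omega)$ are uniformly positive definite, and $\sigma\in L^\infty(\Omega)$ is non-negative. The state space is $Y=L^2(\Omega,\C^6)$ with the energy norm. The control space is
\begin{equation}\label{e:U}
U=\{\nu\times\Phi|_\Gamma\colon \Phi\in H^1(\Omega,\C^3)\},\qquad
\|g\|_U=\inf\{\|\Phi\|_{H^1}\colon \nu\times\Phi=g\}.
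\end{equation}
This is the usual version of $H^{1/2}_{\tan}(\Gamma)$ on a non-smooth surface \cite{BCS}. It is the space used in \cite{BE} when $\Gamma$ is $C^{1,1}$; see Remark~\ref{r:spaces}. Given $\alpha>0$, the cost and the optimal cost are
\begin{equation}\label{e:cost}
J(g)=\alpha\int_0^T\|g(t)\|_U^2\,dt+\|y(T)\|_Y^2,\qquad
\hat J(y_0)=\inf_{g\in L^2(0,T;U)}J(g),
\end{equation}
with $J(g)=+\infty$ if $y(T)\notin Y$.

For $C^{1,1}$ boundaries, Bucci and Eller \cite{BE} construct the optimal pair and its feedback form, and approximate the optimal cost operator by solutions of Riccati equations. For $\sigma=0$ they show that this operator is an isomorphism. Their analysis depends on one PDE estimate. If $L_Tg$ is the state at time $T$ corresponding to $y_0=0$, it reads
\begin{equation}\label{e:adm}
\|L_Tg\|_Y\le C_T\|g\|_{L^2(0,T;U)} ,
\end{equation}
and it expresses the \emph{admissibility} of the control operator. We ask how rough $\Gamma$ may be before \eqref{e:adm} is lost.

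The estimate comes from Eller's theory of conservative boundary conditions \cite{El12}. The accompanying loss of derivatives was shown to be optimal in \cite{El16}, and higher regularity in smoother domains is due to Spitz \cite{Sp}. For the scalar analogue, the wave equation with Neumann data, see Miyatake \cite{Mi}, Tataru \cite{Ta} and the recent account in \cite{PSV}. The standard proofs flatten the boundary and need at least Lipschitz coefficients afterwards, so they stop at $C^{1,1}$. One could suspect a real barrier there, because H\"older coefficients can concentrate waves near a point \cite{CZ}. One could equally expect Lipschitz boundaries to suffice, as they do for the Rellich multiplier in the Dirichlet problem. We show that neither is the case. We know of no earlier result on \eqref{e:adm} for a general class of boundaries below $C^{1,1}$, and of no earlier counterexample. The pathological $C^1$ domains in \cite{Co} concern elliptic regularity.

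\subsection{Main results}
Recall that $u\in L^4(\R^2)$ belongs to the Besov space $B^{1/2}_{4,\infty}$ if $\|u(\cdot+z)-u\|_{L^4}\le C|z|^{1/2}$. This space is invariant under bi-Lipschitz changes of variables, so it is defined on $\Gamma$. By \emph{vacuum} we mean $\ve=\mu=I$ and $\sigma=0$.

\begin{theorem}[Main result]\label{t:main}
The following statements hold for problem \eqref{e:maxwell}--\eqref{e:cost}.
\begin{enumerate}
\item[\bf S1.] Let $\Gamma$ be $C^1$ with $\nu\in B^{1/2}_{4,\infty}(\Gamma)$. This is the case if $\Gamma$ is of class $C^1\cap W^{2,2}$, or of class $C^{1,1/2}$. Then \eqref{e:adm} holds for all $T>0$ and all coefficients as above. Moreover $y\in C([0,T],Y)$ for all $y_0\in Y$ and $g\in L^2(0,T;U)$, the optimal control exists and is unique, and $\hat J(y_0)=(Py_0,y_0)_Y$ with $P$ an isomorphism of $Y$.

\smallskip
\item[\bf S2.] There is a domain whose boundary is $C^1$, is $C^\infty$ off one point, and is of class $W^{2,p}$ for every $p<2$, such that in vacuum and for every $T>0$:
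\begin{enumerate}
\item[a)] $L_Tg\notin Y$ for some $g\in L^2(0,T;U)$;
\item[b)] $\inf\{\hat J(y_0)\colon\|y_0\|_Y=1\}=0$;
\item[c)] \eqref{e:adm} also fails with the norm of $H^{1/2}(\Gamma,\C^3)$ in place of that of $U$, even for smooth tangential controls supported in the smooth part of $\Gamma$.
\end{enumerate}

\smallskip
\item[\bf S3.] There is a domain whose boundary is $C^{1,\theta}$ for every $\theta<1/3$, such that a) and b) hold in vacuum for every $T>0$. The control in a) can be taken of the form $g=\mathsf u(t)\,\nu\times\mathbf e_3$, where $\mathsf u\in L^2(0,T)$ and $\mathbf e_3=(0,0,1)$.
\end{enumerate}
\end{theorem}

Among $C^1$ boundaries with curvature in $L^p$, the case $p=\infty$ of \cite{BE} therefore extends to $p=2$, endpoint included, and no further. In the domains of S2 and S3 the conclusions of Propositions 2.1 and 5.1 of \cite{BE} do not hold.

\begin{remark}\label{r:spaces}
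(i) Suppose that $\Gamma$ is $C^1\cap W^{2,2}$, or $C^{1,\theta}$ with $\theta>1/2$. Then $\nu\in L^\infty\cap B^{1/2}_{4,2}$. By H\"older's inequality in the Gagliardo seminorm and the embedding $H^{1/2}\subset L^4$, multiplication by $\nu$ is bounded on $H^{1/2}(\Gamma)$. Hence $U=\{g\in H^{1/2}(\Gamma,\C^3)\colon\nu\cdot g=0\}$, with equivalent norms. Together with c), this shows that the threshold is $p=2$ for either definition of $H^{1/2}_{\tan}(\Gamma)$.

(ii) Let $2\le p\le4$. By Sobolev embedding, S1 covers $C^1$ boundaries with $\nu\in W^{2/p,p}$, while the normal in S2 lies in $W^{s,p}$ for all $s<2/p$. The threshold is thus exact in each of these scales.

(iii) The H\"older exponents $1/3\le\theta<1/2$ are left undecided. Nor do we decide whether the \emph{optimal} trajectory can leave $Y$ in the domains of S2 and S3.
\end{remark}

To prove S1 we do not flatten the boundary. We test the field against superpositions of waves that travel almost normally to $\Gamma$. Their traces reproduce a given current up to an error governed by the oscillation of $\nu$ over one wavelength. The counterexamples exploit this error: a finely corrugated wall carries a wave that does not radiate, yet is excited by the current $\nu\times\mathbf e_3$. To reach $p=2$, a wave of frequency $\lambda$ must be held for a time of order one on a patch only $\lambda^{o(1)}$ wavelengths wide. We achieve this by correcting the corrugation to arbitrary order.

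Several ideas in the counterexamples have a history. The existence of the trapped wave follows the variational argument of Evans, Levitin and Vassiliev \cite{ELV}; see also \cite{LM}. Tuning a boundary to preserve an embedded eigenvalue is due to Nazarov \cite{Na}. Combining a shape derivative with unique continuation is a standard device \cite{He}. Periodic structures accumulating at a point are used, for coefficients, in \cite{CZ}.

\subsection{An outline of the paper}
Section~\ref{s:setup} reduces the theorem to estimates at a fixed frequency. Statement S1 is proved in Section~\ref{s:direct}. Section~\ref{s:mode} treats a periodic wall, and Section~\ref{s:failure} builds the domains of S3 and S2.

Throughout, $\jb s=(1+|s|^2)^{1/2}$, and $\chi\in C_c^\infty(-2,2)$ is a fixed even function with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Norms without a subscript are $L^2$ norms.

\section{On admissibility of the control operator}\label{s:setup}

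\subsection{The operators $A$ and $B$}
The operator $A_0(e,h)=(\ve^{-1}\curl h,-\mu^{-1}\curl e)$ is skew-adjoint on $\cD(A)=H(\curl,\Omega)\times H_0(\curl,\Omega)$. Its bounded perturbation $Ay=A_0y-(\ve^{-1}\sigma e,0)$ generates a group. For $g=\nu\times\Phi\in U$ and $y=(e,h)\in\cD(A)$ put
\[
\langle Bg,y\rangle=\int_\Omega(\curl\Phi\cdot\bar e-\Phi\cdot\curl\bar e)\,dx .
\]
This equals $\int_\Gamma g\cdot\bar e$ when $e\in H^1$, so by density it does not depend on the choice of $\Phi$. Thus $B\in\cL(U,\cD(A)')$. As in \cite{BE}, the solution of \eqref{e:maxwell} is
\[
y(t)=e^{tA}y_0+L_tg,\qquad L_tg=\int_0^te^{(t-s)A}Bg(s)\,ds\in\cD(A)'.
\]
We use the following standard facts \cite[Chapter~4]{TW}. One always has $L_Tg\in Y$ for $g\in H^1_0(0,T;U)$. The estimate \eqref{e:adm} holds for one $T$ if and only if it holds for all $T$. It is equivalent to $L_T(L^2(0,T;U))\subset Y$, and also to
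\begin{equation}\label{e:dual}
\int_0^T\|B^*e^{tA^*}z\|_U^2\,dt\le C\|z\|_Y^2,\qquad z\in\cD(A).
\end{equation}
It implies $y\in C([0,T],Y)$.

\subsection{Two criteria at fixed frequency}

\begin{lemma}\label{l:suff}
The estimate \eqref{e:adm} holds if, for all $\lambda\in\R$, $g\in U$ and $y\in\cD(A)$,
\begin{equation}\label{e:res}
|\langle Bg,y\rangle|\le C\|g\|_U\big(\|y\|+\|(A_0-i\lambda)y\|\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $w(t)=\chi(t/T)e^{tA^*}z$. Both $w$ and $w'+A_0w$ are $O(\|z\|)$ in $L^2(\R;Y)$. Apply \eqref{e:res} to the Fourier transform of $w$. Plancherel's theorem gives \eqref{e:dual}.
\end{proof}

For the converse we work in vacuum. Set $\cQ_\lambda(e,v)=(\curl e,\curl v)-\lambda^2(e,v)$. We call $e\in H^1(\Omega,\R^3)$ a \emph{quasimode of size $M$} if, for some $\lambda\ge1$,
\begin{equation}\label{e:quasi}
\|e\|\le M,\qquad |\cQ_\lambda(e,v)|\le M(\|\curl v\|+\lambda\|v\|)\quad\text{for all }v\in H(\curl,\Omega).
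\end{equation}
For $g\in U$ let $\mathfrak a_T(g)=\sup\{\|L_T(\mathsf ug)\|_Y\colon \mathsf u\in C_c^\infty(0,T),\ \|\mathsf u\|=1\}\in[0,\infty]$.

\begin{lemma}\label{l:nec}
In vacuum, every quasimode of size $M$ satisfies $\big|\int_\Gamma g\cdot e\big|\le C_TM\mathfrak a_T(g)$.
\end{lemma}

\begin{proof}
By the Riesz theorem, $\cQ_\lambda(e,v)=(r_1,\curl v)+\lambda(r_2,v)$ with $\|r_j\|\le2M$. Hence $h=i\lambda^{-1}(\curl e-r_1)$ belongs to $H_0(\curl,\Omega)$, and $y=(e,h)$ satisfies $(A-i\lambda)y=(ir_2,-r_1)$. Taking $v=e$ in \eqref{e:quasi} gives $\|\curl e\|\le(\lambda+1)M$, so $\|y\|\le5M$.

For $z\in\cD(A)$ let $k_z(t)=\langle Bg,e^{t(A-i\lambda)}z\rangle$. Since $A^*=-A$, duality gives $\|k_z\|_{L^2(-T,0)}\le\mathfrak a_T(g)\|z\|$. If $z\in\cD(A^2)$, then $k_z'=k_{(A-i\lambda)z}$, and so
\[
|k_z(0)|\le C_T\,\mathfrak a_T(g)\big(\|z\|+\|(A-i\lambda)z\|\big).
\]
By density this holds on $\cD(A)$, and we take $z=y$.
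\end{proof}

\subsection{The optimal cost}

\begin{lemma}\label{l:cost}
If \eqref{e:adm} holds, there is a unique optimal control and $\hat J$ is the quadratic form of an isomorphism. If \eqref{e:adm} fails, then a) and b) of Theorem~\ref{t:main} hold.
\end{lemma}

\begin{proof}
In the first case, completing the square as in \cite{BE} gives a unique minimizer and $\hat J(y_0)=(Py_0,y_0)_Y$ with $P=e^{TA^*}(I+\alpha^{-1}L_TL_T^*)^{-1}e^{TA}$. In the second case a) was recalled above. Moreover there are $g_n\in H^1_0(0,T;U)$ with $\|L_Tg_n\|_Y=1$ and $g_n\to0$ in $L^2(0,T;U)$. The states $y_n=-e^{-TA}L_Tg_n$ have norm bounded below, and $g_n$ steers $y_n$ to zero. Hence $\hat J(y_n)\le\alpha\|g_n\|^2\to0$.
\end{proof}

\section{The direct inequality: The case $\nu\in B^{1/2}_{4,\infty}$}\label{s:direct}

In this section we prove \eqref{e:res} under the hypothesis of S1. By Lemmas~\ref{l:suff} and~\ref{l:cost} this gives S1. The two special cases follow from the local embeddings of $W^{1,2}(\R^2)$ and $C^{1/2}(\R^2)$ into $B^{1/2}_{4,\infty}$.

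\subsection{Localization and scaling}
The matrix $a=\operatorname{diag}(\ve,\mu)$ takes values in the compact convex set $\cK$ of block diagonal symmetric matrices with $c_0I\le a\le c_0^{-1}I$, for some $c_0>0$. Define real symmetric matrices $S_j$ and an operator $\cM$ by
\[
\sum_{j=1}^3S_j\partial_j(e,h)=(-\curl h,\curl e),\qquad \cM=ia(x)+\sum_{j=1}^3S_j\partial_j .
\]
We write $x=(x',x_3)$, and $v_2$ for the magnetic part of a field $v$. Consider a domain $\Omega=\{d>0\}$ with $d(x)=x_3-f(x')$, and put $\gamma(x')=(x',f(x'))$. Assume that $\lambda\ge1$, that $a\colon\R^3\to\cK$, and that
\begin{equation}\label{e:hyp}
|\nabla f|\le\kappa,\qquad \|\nabla f(\cdot+z)-\nabla f\|_{L^4}\le C_0|z|^{1/2},\qquad |\nabla a|\le C_0\lambda^{-1}.
\end{equation}
Let $y=(e,h)\in H(\curl,\Omega)\times H_0(\curl,\Omega)$ satisfy
\begin{equation}\label{e:norm}
\|y\|+\lambda\|\cM y\|\le1 .
\end{equation}
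The functional $m(\Phi)=\int_\Omega(\curl\Phi\cdot\bar e-\Phi\cdot\curl\bar e)$ has norm $O(1)$ on $H(\curl,\Omega)$ and vanishes on $H_0(\curl,\Omega)$. For $\Phi\in H^1$ it is therefore a functional of $\phi=\Phi\circ\gamma\in H^{1/2}(\R^2,\C^3)$, again of norm $O(1)$, which we also write $m(\phi)$. In this section implicit constants depend only on $c_0$ and $C_0$.

\begin{proposition}\label{p:local}
There is $\kappa=\kappa(c_0)>0$ such that, under \eqref{e:hyp} and \eqref{e:norm}, every compactly supported $\phi\in H^{1/2}(\R^2,\C^3)$ satisfies
\[
|m(\phi)|\lesssim\cN:=\|\phi\|_{\dot H^{1/2}}+\lambda^{-1/2}\|\phi\| .
\]
\end{proposition}

Let us deduce \eqref{e:res}. It is clear for $|\lambda|\le1$, and by conjugation we may take $\lambda\ge1$. By a partition of unity we may assume that $y$ and $\Phi$ are supported near a point of $\Gamma$. Choose this point as the origin, with horizontal tangent plane. Multiply the graph function by $\chi(|x'|/r)$. Since $\Gamma$ is $C^1$, for small $r$ we obtain a function on $\R^2$ with the first two properties in \eqref{e:hyp}. Extend $a$ to a Lipschitz map $\R^3\to\cK$.

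Now dilate space by the factor $\lambda$. The first two conditions in \eqref{e:hyp} are invariant, and the third is satisfied. The dilated fields are $\lambda^{-3/2}y(\cdot/\lambda)$ and $\phi(\cdot/\lambda)$. The functional $m$ is multiplied by $\lambda^{1/2}$, and $\cN$ equals $\lambda^{1/2}(\|\phi\|_{\dot H^{1/2}}+\|\phi\|)$ in terms of the original $\phi$. So Proposition~\ref{p:local} and the trace theorem give \eqref{e:res}.

\subsection{Almost vertical waves}
For $R\ge1$ and $c>0$ let $\cB=\{|\xi'|\le2c,\ |\xi_3|\le R\}$. The real bilinear forms $\beta_j(v,w)=\operatorname{Re}(S_jv\cdot\overline{iw})$ are antisymmetric. Define a vector field $\cF=\cF(u)$ by
\[
\cF_j=-\beta_j(\partial_3u,u)\quad(j=1,2),\qquad
\cF_3=au\cdot\bar u+\beta_1(\partial_1u,u)+\beta_2(\partial_2u,u).
\]
Differentiation gives the Rellich identity $\dv\cF=2\operatorname{Re}(\cM u\cdot\overline{i\partial_3u})+(\partial_3a)u\cdot\bar u$. Hence
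\begin{equation}\label{e:rellich}
\Big|\int_{\R^3}\Theta'(d)\,\cF\cdot\nabla d\Big|\lesssim\int_{\R^3}|\Theta(d)|\big(|\cM u||\partial_3u|+\lambda^{-1}|u|^2\big)
\end{equation}
whenever $\Theta(d)\cF$ and $\Theta'(d)\cF$ are integrable.

\begin{lemma}[Positivity of the flux]\label{l:flux}
There is $c=c(c_0)\in(0,c_0/16]$ with the following property. Suppose that $\kappa R\le c$ and that $\varrho>0$ satisfies $|\varrho'(s)|\le10\varrho(s)/\jb s$. If $\hat u$ is supported in $4\cB$ and $\varrho(d)|u|^2$ is integrable, then
\[
\int\varrho(d)\,\cF\cdot\nabla d\simeq\int\varrho(d)|u|^2 .
\]
\end{lemma}

\begin{proof}
We have $u=k*u$, where $k(x)=c^2Rk_0(cx',Rx_3)$ and $k_0$ is a fixed Schwartz function. Also $\varrho(s+t)\le(1+|t|)^{20}\varrho(s)$ and $|d(x+z)-d(x)|\le|cz'|+|Rz_3|$. By Young's inequality, in $L^2(\varrho(d)dx)$ we have $\|\nabla_{x'}u\|\le Cc\|u\|$ and $\|\partial_3u\|\le CR\|u\|$ with an absolute constant $C$. Since
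\[
|\cF\cdot\nabla d-au\cdot\bar u|\le2|u|\,(|\nabla_{x'}u|+\kappa|\partial_3u|),
\]
it suffices to take $c$ small.
\end{proof}

We fix this $c$. The next lemma fixes $R$ and $\kappa$.

\begin{lemma}[A kernel for frozen coefficients]\label{l:kernel}
There are $R\ge1$ and $\kappa\in(0,c/R]$, depending only on $c_0$, and $6\times2$ matrices $K_a(x)$, smooth in $(a,x)\in\cK\times\R^3$, with these properties.
\begin{enumerate}
\item[(i)] $(ia+\sum S_j\partial_j)K_a=0$, the Fourier transform of $K_a$ is supported in $\cB$, and $K_a$, $\nabla K_a$ are uniformly bounded.
\item[(ii)] On the cone $|x_3|\le2\kappa|x'|$, $K$ and all its derivatives in $(a,x)$ are $O(\jb x^{-k})$ for every $k$.
\item[(iii)] For $q\in\R^2$ with $|q|\le\kappa$, put $E(a,q)=\int_{\R^2}(K_a)_2(z,q\cdot z)\,dz$ and $n_q=(-q,1)$. The $3\times3$ matrix $[E(a,q),n_q]$ has a uniformly bounded inverse.
\end{enumerate}
\end{lemma}

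\begin{proof}
Split $u\in\C^6$ into $u_t=(e_1,e_2,h_1,h_2)$ and $u_n=(e_3,h_3)$. Then $S_3=\operatorname{diag}(S,0)$ with $S$ invertible. For $\xi\in\C^2$ with $|\xi|\le c_0/4$, let $b=a+\xi_1S_1+\xi_2S_2$ and
\[
\Sigma=b_{tt}-b_{tn}b_{nn}^{-1}b_{nt},\qquad N=-S^{-1}\Sigma,\qquad Zu_t=(u_t,-b_{nn}^{-1}b_{nt}u_t).
\]
With $\iota(h_1,h_2)=(0,0,h_1,h_2)$, the matrix $W(\xi)=e^{ix'\cdot\xi}Ze^{ix_3N}\iota$ solves the equation in (i) and is holomorphic in $\xi$. Set
\[
K_a(x)=(2\pi)^{-2}\int_{\R^2}\chi_c(\xi)W(\xi)\,d\xi,\qquad\chi_c(\xi)=\chi(|\xi|/c).
\]
For real $\xi$, the matrix $N$ is self-adjoint for the uniformly positive form $\Sigma$. This gives (i), with $R$ a bound for the eigenvalues of $N$. By Duhamel's formula it also gives $|e^{ix_3N}|\lesssim e^{C_1|x_3||\operatorname{Im}\xi|}$ for complex $\xi$.

For (ii) take $\kappa\le1/(4C_1)$ and put $\omega=x'/|x'|$. On the cone, $|W(\xi+it\omega)|\lesssim e^{-t|x'|/2}$ for $0\le t\le c_0/8$. The function
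\[
I(t)=\int\sum_{j=0}^k\frac{(it\,\omega\cdot\nabla)^j\chi_c(\xi)}{j!}\,W(\xi+it\omega)\,d\xi
\]
satisfies $I(0)=(2\pi)^2K_a(x)$. After an integration by parts its derivative telescopes to
\[
I'(t)=-i\,\frac{(it)^k}{k!}\int(\omega\cdot\nabla)^{k+1}\chi_c(\xi)\,W(\xi+it\omega)\,d\xi .
\]
Integrating over $[0,c_0/8]$ gives $I(0)=O(|x'|^{-k-1})$. Derivatives in $(a,x)$ only add powers of $\jb{x_3}$ to the bound for $W$, so (ii) follows.

By (ii), $E$ is smooth. The first two rows of $E(a,0)$ form the identity matrix, so (iii) holds after decreasing $\kappa$.
\end{proof}

The next lemma uses no information on $f$ beyond $|\nabla f|\le\kappa$.

\begin{lemma}\label{l:test}
For $\psi\in L^2(\R^2,\C^2)$ with compact support let
\begin{equation}\label{e:v}
v(x)=\int_{\R^2}K_{a(\gamma(z))}(x-\gamma(z))\,\psi(z)\,dz .
\end{equation}
Then $|m(v_2\circ\gamma)|\lesssim\lambda^{-1/2}\|\psi\|$.
\end{lemma}

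\begin{proof}
Assume $\|\psi\|=1$ and put $\ell=\lambda^{1/8}$.

\smallskip\noindent
{\bf a.} Extend $y$ by zero. Since $h\in H_0(\curl,\Omega)$, in $\R^3$ the distribution $\cM y$ is the sum of the function $\mathbf 1_\Omega\cM y$ and of the distribution $\mathfrak m$ given by $(w,\mathfrak m)=m(w_2)$. Let $\Pi$ be the Fourier multiplier with symbol $\chi(|\xi'|/4c)\chi(\xi_3/2R)$, and let $u=\Pi y$. The commutator $[a,\Pi]$ has norm $O(\lambda^{-1})$ on $L^2$, so
\begin{equation}\label{e:u}
\cM u=\Pi\mathfrak m+r,\qquad\|r\|\lesssim\lambda^{-1},\qquad\|\jb d^k\Pi\mathfrak m\|\lesssim_k1 .
\end{equation}
The last bound follows from $|(w,\Pi\mathfrak m)|\lesssim\|\chi(d)\Pi w\|_{H^1}\lesssim_k\|\jb d^{-k}w\|$. Take
\[
\Theta(s)=\frac{(s+\jb s)^8}{\lambda+(s+\jb s)^8},\qquad\text{so that}\qquad\Theta'=\frac{8\,\Theta(1-\Theta)}{\jb s}.
\]
Lemma~\ref{l:flux} applies to $\varrho=\Theta'$. Moreover $\Theta\lesssim\min(1,\lambda^{-1}\jb s^8)$ and $\|u\|_{H^1}\lesssim1$. Thus \eqref{e:rellich} and \eqref{e:u} give $\int\Theta'(d)|u|^2\lesssim\lambda^{-1}$. On $[\ell,2\ell]$ we have $\Theta'\gtrsim1/\ell$. Also $\|u\|_{L^2(d<-\ell)}\lesssim\ell^{-4}$, because $y=0$ for $d<0$ and $\Pi$ has a Schwartz kernel. Therefore
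\begin{equation}\label{e:uslab}
\|u\|^2_{L^2(\ell<|d|<2\ell)}\lesssim\ell/\lambda .
\end{equation}

\smallskip\noindent
{\bf b.} Let $\|\cdot\|_s$ be the $L^2(dx')$ norm on $\{d=s\}$. If $d(x)=s$ and $|x'-z|\ge|s|/\kappa$, then $x-\gamma(z)$ lies in the cone of Lemma~\ref{l:kernel}. Applying $\cM$ to \eqref{e:v} inserts the factor $i(a(x)-a(\gamma(z)))=O(\lambda^{-1}|x-\gamma(z)|)$. Young's inequality gives the crude bounds
\begin{equation}\label{e:crude}
\|v\|_s+\|\nabla v\|_s\lesssim\jb s^2,\qquad\|\cM v\|_s\lesssim\lambda^{-1}\jb s^3 .
\end{equation}
Put $\varrho_\ell(s)=\ell^{-1}\jb{s/\ell}^{-10}$, and now take $\Theta(s)=\int_{-\infty}^s(\varrho_1-\varrho_\ell)$. Then $|\Theta(s)|\lesssim\jb{s/\ell}^{-9}$. For the field $v$, the right side of \eqref{e:rellich} is $O(\lambda^{-1}\ell^6)=O(1)$. Since $\hat v$ is supported in $\cB$, Lemma~\ref{l:flux} gives $\int\varrho_\ell(d)|v|^2\lesssim1+\int\varrho_1(d)|v|^2\lesssim1$. Hence
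\begin{equation}\label{e:vslab}
\|v\|^2_{L^2(|d|<2\ell)}\lesssim\ell .
\end{equation}

\smallskip\noindent
{\bf c.} Let $\chi_\ell=\chi(d/\ell)$. Since $\Pi v=v$ and $\cM$ is formally skew-adjoint,
\[
m(v_2\circ\gamma)=(v,\Pi\mathfrak m)
=((1-\chi_\ell)v,\Pi\mathfrak m)-(\chi_\ell v,r)-(\chi_\ell\cM v,u)-([\cM,\chi_\ell]v,u).
\]
By \eqref{e:u}--\eqref{e:vslab}, the four terms are bounded by constants times
\[
\ell^{-4},\qquad\ell^{1/2}\lambda^{-1},\qquad\ell^{7/2}\lambda^{-1},\qquad\ell^{-1}\ell^{1/2}(\ell/\lambda)^{1/2}.
\]
Each of these is at most $\lambda^{-1/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:local}}
{\bf a.} Let $f_1$ and $\phi_1$ be standard mollifications of $f$ and $\phi$ at unit scale. Put $q=\nabla f_1$ and $a_\Gamma=a\circ\gamma$. Then $|q|\le\kappa$. By \eqref{e:hyp} and the embedding $\dot H^{1/2}(\R^2)\subset L^4$,
\[
\|q-\nabla f\|_{L^4}+\|\nabla q\|_{L^4}\lesssim1,\qquad
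\|\phi-\phi_1\|_{H^{1/2}}+\|\nabla\phi_1\|+\|\phi_1\|_{L^4}\lesssim\cN .
\]
It suffices to estimate $m(\phi_1)$. By Lemma~\ref{l:kernel}(iii) we can write
\[
\phi_1=E(a_\Gamma,q)\psi+\varphi\,n_q .
\]
Each of $w=\psi$, $\varphi$, $E\psi$, $\varphi n_q$ is a bounded Lipschitz function of $(a_\Gamma,q)$ applied to $\phi_1$. By H\"older's inequality,
\begin{equation}\label{e:w}
\lambda^{-1/2}\|w\|+\|w\|_{L^4}+\|\nabla w\|\lesssim\cN .
\end{equation}

\smallskip\noindent
{\bf b.} The field $\chi(d)\varphi\nabla d$ has curl $\chi(d)\nabla\varphi\times\nabla d$. It lies in $H_0(\curl,\Omega)$, as one sees by approximating $\chi$ in $L^2(0,\infty)$ with functions in $C_c^\infty(0,\infty)$. Since $n_q-\nabla d=\nabla(f-f_1)$,
\[
|m(\varphi n_q)|\lesssim\|\chi(d)\varphi\nabla(f-f_1)\|_{H(\curl)}
\lesssim\|\varphi\|_{L^4}\|\nabla f-q\|_{L^4}+\|\nabla\varphi\|\lesssim\cN .
\]

\smallskip\noindent
{\bf c.} Let $v$ be given by \eqref{e:v}, and let $V=v_2\circ\gamma$. Lemma~\ref{l:test} gives $|m(V)|\lesssim\cN$. It remains to show that $\|V-E\psi\|_{H^1}\lesssim\cN$. Let $H$ be $K$ or one of the $\partial_jK$, and consider
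\[
\int H_{a_\Gamma(x'-z)}\big(z,f(x')-f(x'-z)\big)\psi(x'-z)\,dz-\int H_{a_\Gamma(x')}\big(z,q(x')\cdot z\big)\,dz\;\psi(x').
\]
By Lemma~\ref{l:kernel}(ii), this difference is bounded by a constant times
\[
\int\jb z^{-6}\Big(|\psi(x'-z)-\psi(x')|+\big(\lambda^{-1}|z|+|f(x')-f(x'-z)-q(x')\cdot z|\big)|\psi(x')|\Big)dz .
\]
By \eqref{e:hyp}, $\|f-f(\cdot-z)-q\cdot z\|_{L^4}\lesssim\jb z^{3/2}$. So by \eqref{e:w} the difference is $O(\cN)$ in $L^2(dx')$.

The choice $H=K$ gives $\|V-E\psi\|\lesssim\cN$. The other choices give, for $j=1,2$ and up to $O(\cN)$ in $L^2$,
\[
\partial_jV=\int\big(\partial_jK_{a_\Gamma}+\partial_jf(x')\,\partial_3K_{a_\Gamma}\big)_2(z,q\cdot z)\,dz\;\psi .
\]
Replacing $\partial_jf$ by $q_j$ costs $O(\|\nabla f-q\|_{L^4}\|\psi\|_{L^4})=O(\cN)$. The integrand then becomes a derivative in $z_j$, and the integral vanishes. Thus $\|\nabla V\|\lesssim\cN$. Since $\|\nabla(E\psi)\|\lesssim\cN$ by \eqref{e:w}, Proposition~\ref{p:local} and S1 are proved. \qed

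\section{A trapped mode and its deformations}\label{s:mode}

In this section $x\in\T=\R/2\pi\mathbb Z$ and all functions are real. For small $\delta>0$ let
\[
f_0(x)=\delta\,(\max\{\cos x,0\})^2,\qquad q_0=f_0' .
\]
This profile is even, $C^{1,1}$, and non-increasing on $(0,\pi)$. Its second derivative jumps at $\pi/2$.

We study $\Delta u+\omega^2u=0$ in $\{z>f_0(x)\}$ with the Neumann condition. Write $u(x,z)=w(x,s)$ with $s=z-f_0(x)$. The problem then corresponds to the form
\[
b(w,\zeta)=\int_\cC\big(G(q_0)\nabla w\cdot\nabla\zeta-\omega^2w\zeta\big),\qquad
G(q)=\begin{pmatrix}1&-q\\-q&1+q^2\end{pmatrix},
\]
on $\cC=\T\times(0,\infty)$. Let $H_\beta=\{w\colon e^{\beta s}w\in H^1(\cC)\}$. We shall use the following regularity result \cite[Section~2.4]{Gr}: near a $C^{1,1}$ boundary, $H^1$ solutions of the Helmholtz equation with constant Neumann data are $W^{2,p}$ for all $p<\infty$, hence $C^1$ up to the boundary.

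\subsection{The trapped mode}

\begin{lemma}\label{l:mode}
For small $\delta$ there are $\omega\in(1/2,1)$ and $w_0\in H^1(\cC)$, odd in $x$, with $b(w_0,\cdot)=0$. One has $w_0(x,0)>0$ on $(0,\pi)$, and $w_0\in H_\beta$ for $\beta<\sqrt{1-\omega^2}$. With absolute constants,
\begin{equation}\label{e:coupling}
\|w_0\|_{H^1}\lesssim1,\qquad-\int_\T w_0(x,0)q_0(x)\,dx\gtrsim\delta^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
Work on $(0,\pi)\times(0,\infty)$, with Dirichlet conditions on the vertical sides, and put $\mathcal E(w)=\int(G(q_0)\nabla w\cdot\nabla w-w^2)$. Neumann bracketing along $z=1$ shows that the negative spectrum of $\mathcal E$ is discrete. We have $\int_0^\pi q_0\sin x\cos x\,dx=-\pi\delta/8$. So the function $w=e^{-\delta s/8}\sin x$ satisfies $\mathcal E(w)\le-\pi\delta/16$, while $\|w\|^2=2\pi/\delta$. Hence there is a positive ground state $w_0$ with
\[
\|w_0\|=1,\qquad\mathcal E(w_0)=\omega^2-1\le-\delta^2/32 .
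\]
Since $G(q_0)=I+O(\delta)$, we have $\omega>1/2$ and $\|w_0\|_{H^1}\lesssim1$. Extend $w_0$ as an odd function. Hopf's lemma gives $w_0(x,0)>0$ on $(0,\pi)$, and the sine series in $\{z>1\}$ gives the decay.

Write $w_0=k(s)\sin x+w^\perp$, with $w^\perp(\cdot,s)$ orthogonal to $\sin x$, and let $D^2=\|\partial_sw_0\|^2+\|\partial_xw^\perp\|^2$. Then
\[
\|k'\|+\|w^\perp\|+\|w^\perp(\cdot,0)\|\lesssim D,\qquad\int(|\nabla w_0|^2-w_0^2)\ge\tfrac34D^2 .
\]
In the cross term of $\mathcal E$ we integrate the part $q_0k\cos x\,\partial_sw^\perp$ by parts in $s$, and find
\[
-2\int q_0\,\partial_xw_0\,\partial_sw_0=-\frac{\pi\delta}8k(0)^2+O\big(\delta D^2+\delta k(0)D\big).
\]
It follows that $\delta^2+D^2\lesssim\delta k(0)^2$. Thus $k(0)\gtrsim\delta^{1/2}$, and
\[
-\int_0^\pi w_0(x,0)q_0\,dx=\tfrac23\delta k(0)+O(\delta D)=\delta k(0)\big(\tfrac23+O(\delta^{1/2})\big).\qedhere
\]
\end{proof}

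\subsection{Varying the profile}
Fix $\delta$ and $0<\beta<\sqrt{1-\omega^2}$, and let $H_\beta^*$ be the dual of $H_{-\beta}$. A source in $H^*_\beta$ generally produces radiation, so the equation has no decaying solution. We show that a change of the profile always removes the obstruction.

For $w\in H_\beta$ and $k\in C^\infty(\T)$ define $\cL(w,k)\in H^*_\beta$ and $\Lambda(w,k)\in\R$ by
\begin{align*}
\cL(w,k)\zeta&=b(w,\zeta)+\int_\cC k'\,G'(q_0)\nabla w_0\cdot\nabla\zeta,\\
\Lambda(w,k)&=\int_\T\Big(w(x,0)\jb{q_0}+w_0(x,0)\frac{q_0k'}{\jb{q_0}}\Big)dx .
\end{align*}
These are the linearizations at $(w_0,f_0)$ of the equation and of the arclength integral of the solution along the wall.

\begin{lemma}\label{l:onto}
The map $(\cL,\Lambda)\colon H_\beta\times C^\infty(\T)\to H^*_\beta\times\R$ is onto.
\end{lemma}

\begin{proof}
{\bf a.} For $v\in H_{-\beta}$ we have
\[
\|v\|_{H_{-\beta}}\le C\big(\|b(\cdot,v)\|_{(H_\beta)'}+\|v\|_{L^2(s<2)}\big).
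\]
To see this, use the variables $(x,z)$. The energy estimate controls $\chi(z)v$. The Fourier transform on $\T\times\R$ controls $e^{-\beta z}(1-\chi(z))v$, because $n^2+(\xi-i\beta)^2-\omega^2\ne0$ for $(n,\xi)\in\mathbb Z\times\R$.

By compactness, $v\mapsto b(\cdot,v)$ has closed range and finite-dimensional kernel. Hence $w\mapsto\cL(w,0)$ has range of finite codimension, and so has the bounded operator $w\mapsto(\cL,\Lambda)(w,0)$. The range of the latter is therefore closed, as is every larger subspace. It remains to show that the range of $(\cL,\Lambda)$ has trivial annihilator.

\smallskip\noindent
{\bf b.} Let $v\in H_{-\beta}$ and $c\in\R$ satisfy $\cL(w,k)v=c\Lambda(w,k)$ for all $(w,k)$. Pass to the variables $(x,z)$, and write $u$ for $w_0$. Taking $k=0$ gives $\Delta v+\omega^2v=0$, with exterior normal derivative $c$ on the wall. Taking $w=0$ shows that $I+c\,uq_0/\jb{q_0}$ is constant along the wall, where
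\[
I(x)=\int_{f_0(x)}^\infty(u_xv_z+u_zv_x)\,dz .
\]
The two Helmholtz equations imply
\[
\partial_x(u_xv_z+u_zv_x)=\partial_z(u_xv_x-u_zv_z-\omega^2uv),
\]
and all these products decay exponentially as $z\to\infty$. Denote the arclength derivative by a dot. On the wall, $u_z=q_0u_x$, $\dot u=\jb{q_0}u_x$ and $\jb{q_0}v_x=\dot v+cq_0$. Therefore $-I'=\dot u(\dot v+cq_0)-\omega^2uv$, and we obtain
\begin{equation}\label{e:wall}
\dot u\dot v-\omega^2uv=c\,u\,f_0''\jb{q_0}^{-3}\qquad\text{a.e. on the wall.}
\end{equation}

\smallskip\noindent
{\bf c.} The left side of \eqref{e:wall} is continuous. At $x=\pi/2$ we have $u>0$ and $f_0''$ jumps. Hence $c=0$.

Along the wall, $u$ is positive on $(0,\pi)$ and vanishes at both ends. So there are $0<x_0<x_1<\pi$ with $\dot u>0$ on $[x_0,x_1)$ and $\dot u(x_1)=0$. By \eqref{e:wall}, $v(x_1)=0$. On $[x_0,x_1)$ we have $v\dot v=\omega^2uv^2/\dot u\ge0$, so $v^2$ is non-decreasing. Thus $v$ has zero Cauchy data on this arc, and $v\equiv0$ by unique continuation.
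\end{proof}

\section{Failure of admissibility in rougher domains}\label{s:failure}

\subsection{Bodies of revolution}
We work in vacuum, in cylindrical coordinates $(r,\vartheta,z)$. Take a smooth convex body of revolution in $\{z>0\}$ that contains $\{r<2,\ 0<z<2\}$. The domain $\Omega$ is obtained by replacing the disc $\{r<1,\ z=0\}$ in its boundary by the graph of a small function $z=F(r)$.

We use fields $e=\psi(r,z)\nabla\vartheta$, with $\psi\in H^1$ supported in $\{0<r<1,\ z<1\}$. For $v\in H(\curl,\Omega)$ let $\zeta(r,z)$ be the mean of $r\,v\cdot\mathbf e_\vartheta$ over $\vartheta$. The means of the $r$ and $z$ components of $\curl v$ are $-\zeta_z/r$ and $\zeta_r/r$. Hence, with integrals and norms of $\psi,\zeta$ taken with respect to $dr\,dz$,
\begin{equation}\label{e:axi}
\begin{gathered}
\|e\|^2=2\pi\int\frac{\psi^2}r,\qquad
\cQ_\lambda(e,v)=2\pi\int\frac{\nabla\psi\cdot\nabla\bar\zeta-\lambda^2\psi\bar\zeta}r,\\
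\|r^{-1/2}\zeta\|\le\|v\|,\qquad\|r^{-1/2}\nabla\zeta\|\le\|\curl v\| .
\end{gathered}
\end{equation}
On the graph $\nu=(F'\mathbf e_r-\mathbf e_3)/\jb{F'}$, so
\begin{equation}\label{e:pair}
\int_\Gamma(\nu\times\mathbf e_3)\cdot e=-2\pi\int\psi(r,F)F'\,dr,\qquad
\int_\Gamma\mathbf e_\vartheta\cdot e=2\pi\int\psi(r,F)\jb{F'}\,dr .
\end{equation}
The function $F$ will be a sum of pieces supported in disjoint annuli $|r-\rho|<\rho/2$. A field supported over one annulus is unaffected by the other pieces.

\subsection{Proof of S3}
Let $0<\tau\ll\rho$, and let $u(x,z)=w_0(x,z-f_0(x))$ be the mode of Lemma~\ref{l:mode}. On the annulus of radius $\rho$ put
\begin{gather*}
F(r)=\tau f_0(r/\tau)\,\chi\big(4(r/\rho-1)\big),\qquad\psi=\chi_1u^\tau,\qquad\lambda=\omega/\tau,\\
\chi_1=\chi\big(8(r/\rho-1)\big)\chi(z/\rho),\qquad u^\tau=u(r/\tau,z/\tau).
\end{gather*}
On the support of $\chi_1$ we have $\|u^\tau\|+\tau\|\nabla u^\tau\|\lesssim(\rho\tau)^{1/2}$. Testing the equation for $u^\tau$ with $\chi_1\bar\zeta/r$ gives
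\[
\cQ_\lambda(e,v)=2\pi\int\Big(\frac{u^\tau}r\,\nabla\chi_1\cdot\nabla\bar\zeta-\bar\zeta\,\nabla u^\tau\cdot\nabla\frac{\chi_1}r\Big).
\]
By \eqref{e:axi}, $e$ is a quasimode of size $C\rho^{-1}\tau^{1/2}$, with $C$ absolute. Since $w_0(x,0)q_0(x)\le0$, \eqref{e:coupling} and \eqref{e:pair} give $\int_\Gamma(\nu\times\mathbf e_3)\cdot e\gtrsim\rho\,\delta^{3/2}$. Lemma~\ref{l:nec} now yields
\[
\mathfrak a_T(\nu\times\mathbf e_3)\ge c_T\,\rho^2(\delta^3/\tau)^{1/2}.
\]
For all large $j$ insert such a piece, with
\[
\rho_j=4^{-j},\qquad\tau_j=2^{-j^2},\qquad\delta_j=\rho_j^{-2}\tau_j^{1/3}.
\]
As a function on $\R^2$, the $j$th piece has $C^{1,\theta}$ norm $O(\delta_j\tau_j^{-\theta})$. These norms are summable for every $\theta<1/3$. On the other hand $\mathfrak a_T(\nu\times\mathbf e_3)\ge c_T4^j$ for all large $j$, so it is infinite. By the closed graph theorem, $L_T(\mathsf u\,\nu\times\mathbf e_3)\notin Y$ for some $\mathsf u\in L^2(0,T)$. Lemma~\ref{l:cost} gives b). \qed

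\subsection{A small resonator}
For S2 the patches must shrink almost as fast as the wavelength. A plain cutoff then makes the wave leak too quickly, and Lemma~\ref{l:onto} is used to cancel the leakage. In the next statement the wavelength is of order one.

\begin{proposition}\label{p:cavity}
Fix a small $\delta>0$ and an integer $n\ge1$. There is $C=C(\delta,n)$ such that the following holds for all small $\eta>0$, with $R=\eta^{-4}$. There exist $F\in C_c^\infty(R/2,3R/2)$ with $|F|+|F'|+|F''|\le5\delta$, and a real $\psi\in H^1(\{z>F(r)\})$ supported in $\{|r-R|<R/2,\ z<R\}$, such that
\begin{gather}
\|r^{-1/2}\psi\|\le C\eta^{1/2},\label{e:c1}\\
\Big|\int\frac{\nabla\psi\cdot\nabla\zeta-\omega^2\psi\zeta}r\Big|\le C\eta^{n+3/2}\big(\|r^{-1/2}\nabla\zeta\|+\|r^{-1/2}\zeta\|\big)\quad\text{for all }\zeta,\label{e:c2}\\
\Big|\int\psi(r,F)F'\,dr\Big|\ge C^{-1}\eta^{-3},\qquad\Big|\int\psi(r,F)\jb{F'}\,dr\Big|\ge C^{-1}\eta^{-2}.\label{e:c3}
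\end{gather}
The norms of $\zeta$ in \eqref{e:c2} are taken over $\{|r-R|<R/2,\ F(r)<z<R\}$.
\end{proposition}

\begin{proof}
{\bf a.} Write $r=R+x$, $F(r)=f(x)$, $s=z-f(x)$ and $\psi=w(x,s)$. Let $\mathbf 1$ be the indicator of $\{s>0\}$. In these variables the integral in \eqref{e:c2} equals $\langle\cR(w,f),Rr^{-2}\zeta\rangle$, where $\cR$ is the distribution
\[
\cR(w,f)=-\Big(1+\frac xR\Big)\Big(\dv\big(\mathbf 1G(f')\nabla w\big)+\omega^2\mathbf 1w\Big)+\frac1R\,\mathbf 1\,(w_x-f'w_s).
\]
We regard elements of $H_\beta^*$ as periodic distributions on $\R^2$ supported in $\{s\ge0\}$. Put $X=\eta^3x$, so that $x/R=\eta X$, and take
\[
w=e^{-X^2}\Big(w_0+\sum_{j=1}^n\eta^jw_j(X)\Big),\qquad f=f_0+\sum_{j=1}^n\eta^jf_j(X).
\]
Here $w_j$ and $f_j$ are polynomials in $X$ with coefficients in $H_\beta$ and $C^\infty(\T)$, respectively.

On such expressions the derivative in $x$ acts as $\partial_x+\eta^3\partial_X$. Since $G$ is a polynomial, $e^{X^2}\cR(w,f)$ is a polynomial in $(\eta,X)$ with coefficients in $H^*_\beta$. The coefficient of $\eta^0$ is $b(w_0,\cdot)=0$. For $1\le j\le n$, the coefficient of $\eta^j$ is $\cL(w_j,f_j)$ plus a polynomial in $X$ determined by the terms of lower index. Apply Lemma~\ref{l:onto} to each power of $X$, for $j=1,\dots,n$ in turn. We obtain $w_j,f_j$, independent of $\eta$, for which all these coefficients vanish and
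\begin{equation}\label{e:Lambda}
\Lambda(w_1(X),f_1(X))\equiv1 .
\end{equation}
Thus $\cR(w,f)$ is a finite sum of terms $\eta^jX^ke^{-X^2}\mathsf r_{jk}$ with $j\ge n+1$ and $\mathsf r_{jk}\in H^*_\beta$. Use a partition of unity adapted to the period cells, and sum with the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{e:resid}
|\langle\cR(w,f),\zeta\rangle|\le C\eta^{n+1}\eta^{-3/2}\|\zeta\|_{H^1(s>0)},\qquad\|w\|_{H^1(s>0)}\le C\eta^{-3/2}.
\end{equation}

\smallskip\noindent
{\bf b.} If $P\in L^1(\T)$ has mean $\bar P$, an integration by parts shows that
\[
\int_\R X^ke^{-X^2}P(x)\,dx=\eta^{-3}\bar P\int_\R X^ke^{-X^2}dX+O(1).
\]
The function $w_0(x,0)\jb{q_0}$ is odd, so it has mean zero. Expanding in $\eta$ and using \eqref{e:Lambda}, we find
\begin{equation}\label{e:means}
\begin{split}
\int w(x,0)f'\,dx&=\frac{\eta^{-3}}{2\sqrt\pi}\int_\T w_0(x,0)q_0\,dx+O(\eta^{-2}),\\
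\int w(x,0)\jb{f'}\,dx&=\frac{\eta^{-2}}{2\sqrt\pi}+O(\eta^{-1}).
\end{split}
\end{equation}

\smallskip\noindent
{\bf c.} Let $L=|\log\eta|$. Replace $w$ by $\chi(X/L)\chi(\eta s)w$, and $f$ by $\chi(X/2L)f$. For small $\eta$ the supports are as required, and $f$ is unchanged on the support of the new $w$. The corrections to $f_0$ are $O(\eta L^C)$ in $C^2$, so $|f|+|f'|+|f''|\le5\delta$.

The old $w$ is smaller than every power of $\eta$ in $H^1(\{|X|>L\}\cup\{s>1/\eta\})$. The cutoff therefore preserves \eqref{e:resid} and \eqref{e:means}. Finally mollify $f$, on a scale so fine that $f'$ changes by at most $\eta^{n+3}$, and keep $w(x,s)$ as it is. This preserves the same estimates, and the bound $5\delta$.

Since $r\simeq R=\eta^{-4}$ on the support, \eqref{e:resid} gives \eqref{e:c1} and \eqref{e:c2}. The bounds \eqref{e:c3} follow from \eqref{e:means} and \eqref{e:coupling}.
\end{proof}

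\subsection{Proof of S2}
{\bf a.} Let $n\ge5$, and shrink the resonator by the factor $\tau=\eta^n$. That is, use the profile $\tau F(r/\tau)$ and the field $e=\psi(r/\tau,z/\tau)\nabla\vartheta$, with $\lambda=\omega/\tau$. The annulus now has radius $\rho=\tau\eta^{-4}$. By \eqref{e:axi}, \eqref{e:c1} and \eqref{e:c2},
\[
\|e\|\le C(\tau\eta)^{1/2},\qquad|\cQ_\lambda(e,v)|\le C\tau^{-1/2}\eta^{n+3/2}(\|\curl v\|+\lambda\|v\|).
\]
So $e$ is a quasimode of size $M=C(\tau\eta)^{1/2}$, and $\rho^{1/2}M=C\tau\eta^{-3/2}$. By \eqref{e:c3}, both integrals in \eqref{e:pair} are at least $C^{-1}\tau\eta^{-2}$ in absolute value. Here $C$ depends only on $\delta$ and $n$.

For each large $n$ take $\delta=1/n$. Then choose $\eta_n\le2^{-n}$ so small that $\rho_n\le\rho_{n-1}/4$ and
\begin{equation}\label{e:large}
\Big|\int_\Gamma(\nu\times\mathbf e_3)\cdot e_n\Big|\ge n\rho_n^{1/2}M_n,\qquad
\Big|\int_\Gamma\mathbf e_\vartheta\cdot e_n\Big|\ge n\rho_n^{1/2}M_n .
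\end{equation}
Let $\Omega$ be the body of revolution that carries all these profiles.

\smallskip\noindent
{\bf b.} The boundary is smooth off the origin. It is $C^1$, because the slope on the $n$th annulus is at most $5/n$. On that annulus the Hessian of the graph function is $O(\tau_n^{-1})$, and the area is $O(\rho_n^2)$. For every $p<2$,
\[
\sum_n\tau_n^{-p}\rho_n^2=\sum_n\eta_n^{\,n(2-p)-8}<\infty .
\]
Hence the series of profiles converges in $W^{2,p}(\R^2)$.

\smallskip\noindent
{\bf c.} Fix $\varphi\in C_c^\infty(\R^3)$ that vanishes near the axis and equals $1$ on $\{|r-1|\le1/2,\ |z|\le1\}$. Put
\[
g_n=\varphi(\cdot/\rho_n)\,\nu\times\mathbf e_3,\qquad\tilde g_n=\varphi(\cdot/\rho_n)\,\mathbf e_\vartheta .
\]
Both fields are smooth, tangential and supported in the smooth part of $\Gamma$, so both lie in $U$. The fields $\varphi(\cdot/\rho_n)\mathbf e_3$ and $\varphi(\cdot/\rho_n)\mathbf e_\vartheta$ have norm $O(\rho_n^{1/2})$ in $H^1(\R^3)$. Thus $\|g_n\|_U+\|\tilde g_n\|_{H^{1/2}(\Gamma)}\le C_\Omega\,\rho_n^{1/2}$. By \eqref{e:large} and Lemma~\ref{l:nec}, for every $T>0$,
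\[
\frac{\mathfrak a_T(g_n)}{\|g_n\|_U}\longrightarrow\infty,\qquad
\frac{\mathfrak a_T(\tilde g_n)}{\|\tilde g_n\|_{H^{1/2}(\Gamma)}}\longrightarrow\infty .
\]
The first limit contradicts \eqref{e:adm}, so Lemma~\ref{l:cost} gives a) and b). The second gives c). This completes the proof of Theorem~\ref{t:main}. \qed

\end{document}
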